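# Tight Communication Bounds for Distributed Support Vector Machine in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-class hard-margin Support Vector Machine (SVM) in the coordinator model. At most $n$ points of the unit ball of $\mathbb R^d$, with optimal margin at least $\gamma$, are distributed among $k\ge2$ nodes. A randomized protocol with public coins must find a hyperplane whose margin is within a factor $1-\epsilon$ of the optimum. We assume $\epsilon,\gamma\le 1/100$ and $n\ge k^2/(\epsilon\gamma)^4$. For $d\ge \ln n/(\epsilon\gamma^2)$ and $k\ge 1/(\epsilon\gamma^2)$, we show that the communication complexity is
$$\Theta\!\left(kd\log\Big(1+\frac{\ln n}{d\epsilon^2\gamma^2}\Big)+\frac{d}{\epsilon\gamma^2}\right)\ \text{bits}.$$
For the same dimensions and fewer nodes, we determine it up to a factor $O(\log\frac1{\epsilon\gamma})$. Our lower bound applies in every dimension $d\ge3$. Liu, Ding, Huang and Xu proved an $\Omega(kd)$ bound for $\epsilon=O(1/d)$. We extend it to all $\epsilon\le\gamma^{-1}\sqrt{(\ln n)/d}$, and strengthen it to $\Omega(kd\log\frac1{\epsilon\gamma})$ in their range.

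**Keywords and phrases** Distributed Algorithm, Communication Complexity, Polytope Distance, SVM

## 1 Introduction

When the training data of a *Support Vector Machine (SVM)* are stored at many sites, moving information between the sites can cost more than the local computation. It is therefore natural to ask how many bits must be exchanged to obtain a nearly optimal classifier.

Liu, Ding, Huang and Xu [13] studied this question for $k$ nodes connected to a coordinator. Their main theorem is an $\Omega(kd)$ lower bound for $\epsilon<(\sqrt{17}-4)/(16d)$. They also gave a distributed Gilbert algorithm that transfers $O(k/\epsilon)$ points when the margin is constant. The lower bound is inherited from a problem whose cost is measured in bits, whereas a point consists of $d$ numbers, so the two results do not match in a common unit. Jin, Huang and Li [11] reduced the upper bound to $\tilde O(k(d+\sqrt{d/\epsilon}))$ numbers, again for constant margin, and stated the lower bound as $\Omega(k\min\{d,1/\epsilon\})$. These are the best bounds we know of, and their ratio is unbounded as $d$ grows. Bellet et al. [5] gave a lower bound of order $d/\epsilon$ for a related sparse learning problem, under restrictions on the algorithm. Bit lower bounds are also known for linear feasibility [19, 10] and for two-party learning of halfspaces [6], but they are not stated in terms of margin and accuracy.

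In this paper we close the gap in high dimension. Let $L=\ln n$. For constant $\gamma$, $k\ge1/(\epsilon\gamma^2)$ and $n\ge k^2/(\epsilon\gamma)^4$, the results compare as follows.

| Accuracy | Earlier lower bound | This paper (bits) |
|---|---|---|
| $\epsilon\le 1/d$ | $\Omega(kd)$ | $\Omega(kd\log\frac1\epsilon)$ |
| $L/(d\gamma^2)\le\epsilon\le\sqrt{L/d}$ | $\Omega(k/\epsilon)$ | $\Theta\big(kd\log(1+\frac{L}{d\epsilon^2})\big)$ |
| $\epsilon\ge\sqrt{L/d}$ | $\Omega(k/\epsilon)$ | $\Theta(kL/\epsilon^2+d/\epsilon)$ |

The results have three consequences.

1. With many nodes, the $\Omega(kd)$ barrier disappears at accuracy of order $\gamma^{-1}\sqrt{L/d}$. Above this threshold, the cost of an additional node does not depend on $d$.
2. In the range where our bounds match, the dependence on the number of points and on the margin is optimal too.
3. The approximation sought in [13] can be found by transferring $O(1/(\epsilon\gamma^2))$ points in total, instead of that many per node, together with short control messages (Theorem 10).

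We do not obtain matching bounds in general for $d<L/(\epsilon\gamma^2)$, and we do not treat outliers.

Several of our ideas come from earlier work. The first lower bound uses symmetrization [15, 21] and embeds set disjointness in orthogonal blocks, as in [6]. A related use of disjointness gives the $\log n/\epsilon^2$ bound for near neighbor search [4]. The function $d\log(1+\log n/(d\epsilon^2))$ appears in the static problem of compressing inner products [3]. Our algorithm follows the primal-dual scheme of Clarkson, Hazan and Woodruff [7], whose $\tilde O(n/\epsilon^2+d/\epsilon)$ running time for minimum enclosing ball has the shape of the last row of the table. We also use the game view of Frank–Wolfe methods [1], randomized rounding [2], one-bit Gaussian measurements [16], and compression relative to a shared reference point [14]. The new steps are a reduction that forces any approximate hyperplane to reveal a single slightly violated point, and an analysis of compressed iterates that loses no logarithmic factor.

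## 2 Preliminaries

### 2.1 SVM and Polytope Distance

Let $P$ be a finite nonempty multiset in the unit ball of $\mathbb R^d$. Let $x^*$ be the point of $conv(P)$ closest to the origin, and let $\rho=\|x^*\|$ be the *polytope distance*. Write
$$\phi(x)=\min_{p\in P}\langle p,x\rangle .$$
The optimality of $x^*$ and its membership in $conv(P)$ give
$$\langle p,x^*\rangle\ge\rho^2\quad(p\in P),\qquad \phi(x)\le\langle x^*,x\rangle\le\rho\|x\|\quad(x\in\mathbb R^d).\tag{1}$$
Thus, when $\rho>0$, it is the largest margin $\phi(w)$ of a unit vector $w$.

▶ **Definition 1.** A *$(1-\epsilon)$-approximate hyperplane* is a unit vector $w$ with $\phi(w)\ge(1-\epsilon)\rho$.

▶ **Definition 2** ([9, 13])**.** A *$(1-\epsilon)$-approximation of the polytope distance* is a point $x\in conv(P)$ with $\phi(x)\ge(1-\epsilon)\|x\|^2$.

If $x$ satisfies Definition 2, then $x/\|x\|$ satisfies Definition 1. Our lower bounds are for Definition 1, so they apply to both.

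### 2.2 Gilbert Algorithm

Gilbert algorithm [8] repeatedly finds the point $p$ minimizing $\langle p,x\rangle$ and moves the current solution $x$ toward it. If $\rho\ge\gamma$, it satisfies Definition 2 after $O(1/(\epsilon\gamma^2))$ steps [9]. The distributed version in [13] sends $x$ to every node in every step. Our algorithm has the same number of steps up to a constant, but sends only a short description of $x$ in each.

## 3 Communication Complexity of Distributed SVM

The points of $P$ are partitioned arbitrarily among $k$ nodes. Each node has a private link to the coordinator and speaks only when addressed. Messages are self-delimiting, and timing carries no information. Local computation and public random coins are free.

Let $\mathrm{CC}$ be the least worst-case number of bits of a protocol in which the coordinator outputs a $(1-\epsilon)$-approximate hyperplane with probability at least $2/3$, on every input with $|P|\le n$ and $\rho\ge\gamma$. The number of rounds is unrestricted. Throughout the paper,
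$$k\ge2,\quad d\ge3,\quad 0<\epsilon,\gamma\le\tfrac1{100},\quad n\ge \frac{k^2}{(\epsilon\gamma)^4},\quad L=\ln n,\quad Z=\frac{L}{d\epsilon^2\gamma^2}.$$
All hidden constants are absolute.

▶ **Theorem 3.**
$$\mathrm{CC}=\Omega\!\left(kd\log\Big(1+\frac{\min\{d,L\}}{d\epsilon^2\gamma^2}\Big)+d\min\Big\{k,\frac1{\epsilon\gamma^2}\Big\}\right).$$

The first term is $\Omega(kd)$ whenever $d\le L/(\epsilon\gamma)^2$, and $\Omega(kd\log\frac1{\epsilon\gamma})$ whenever $\epsilon\le1/d$. We obtain it by a reduction from the following problem, in which bit strings are identified with sets.

▶ **Definition 4** ($k$-UDISJ$_N$)**.** The coordinator and node 1 hold $X\in\{0,1\}^N$. Each node $i\ge2$ holds $Y^i\in\{0,1\}^N$. Given the promise $\sum_i|X\cap Y^i|\le1$, the coordinator must decide whether this sum is zero.

The two-party version, with one pair $(X,Y)$, requires $\Omega(N)$ bits for any constant error below $1/2$ [12, 17]. The next lemma is a constant-error variant of the bounds in [15, 21].

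▶ **Lemma 5.** *Solving $k$-UDISJ$_N$ with error at most $1/3$ requires $\Omega(kN)$ bits.*

**Proof.** Take a protocol of cost $C>0$, and let $\mu$ be any distribution on disjoint pairs $(X,Y)$. Alice and Bob choose $i\in\{2,\dots,k\}$ with public coins. Bob plays node $i$ with input $Y$, and Alice plays everyone else. She draws the other $Y^j$ independently from $\mu$ conditioned on $X$, or takes them empty if $X$ has probability zero.

This two-party protocol has error at most $1/3$ on every promised input. When $(X,Y)\sim\mu$, the law of the simulated input does not depend on $i$. Hence its expected cost under $\mu$ is at most $C/(k-1)$.

Protocols with error at most $1/3$ are closed under public mixing. By the minimax theorem, one of them has expected cost at most $2C/(k-1)$ on *every* disjoint pair. Stop it after $20C/(k-1)$ bits, and answer "intersecting" if it has not finished. The error is at most $1/3+1/10<1/2$, so $C/(k-1)=\Omega(N)$. ◀

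Put $M=10^{-5}/(\epsilon\gamma)^2$, and note that $M\ge1000$.

▶ **Lemma 6.** *Let $s,r,h$ be positive integers with*
$$1+s(r+1)\le d,\qquad s\,16^h\le M,\qquad ks\,2^{rh}\le n.$$
*Then $\mathrm{CC}=\Omega(ksrh)$.*

**Proof.** A maximal $2^{-h}$-separated subset of the unit ball of $\mathbb R^r$ has at least $2^{rh}$ points, by comparing volumes. Lifting it to the upper unit hemisphere of $\mathbb R^{r+1}$ does not decrease distances. This gives unit vectors $v_z$, $z\in\{0,1\}^{rh}$, with
$$\langle v_z,v_{z'}\rangle\le1-4^{-h}/2\qquad(z\ne z').$$
In $\mathbb R^d$ choose a unit vector $e_0$ and $s$ mutually orthogonal copies of $\mathbb R^{r+1}$ orthogonal to it. Let $v_{j,z}$ be $v_z$ placed in copy $j$.

Take an instance of $k$-UDISJ$_N$ with $N=srh$, and split every string into $s$ blocks of length $rh$. Set $\Gamma=2\gamma$ and $\Delta=12\epsilon\Gamma$, and define
$$u=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt s}\sum_{j=1}^s v_{j,X_j}\Big),\qquad
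p_{j,z}=\Big(\sqrt2(\Gamma-\Delta)+\frac1{4\sqrt s}\Big)e_0-\frac{v_{j,z}}4,$$
$$q_j=(2\Gamma-\Delta)u-p_{j,X_j}.$$
Node 1 holds $q_1,\dots,q_s$. Node $i\ge2$ holds every $p_{j,z}$ with $z\cap Y^i_j\neq\emptyset$. There are at most $ks2^{rh}\le n$ points. We have $\|u\|=1$, $1/4\le\|p_{j,z}\|\le 2/5$ and $\|q_j\|\le1/2$. Moreover,
$$\langle p_{j,z},u\rangle=\Gamma-\Delta+\frac{1-\langle v_z,v_{X_j}\rangle}{4\sqrt{2s}} .$$
For $z\ne X_j$, the last term is at least $1/(8\sqrt{2M})\ge24\epsilon\gamma=\Delta$. Therefore
$$\langle q_j,u\rangle=\Gamma,\qquad\langle p_{j,X_j},u\rangle=\Gamma-\Delta,\qquad\langle p_{j,z},u\rangle\ge\Gamma\quad(z\ne X_j).\tag2$$
Let $w$ be any $(1-\epsilon)$-approximate hyperplane. We prove two claims.

- **Claim 1:** If all intersections are empty, then $\rho\ge\gamma$ and $\langle q_j,w\rangle\ge(1-\epsilon)\Gamma$ for every $j$.
- **Claim 2:** If there is one intersection, in block $j$, then $\rho\ge\gamma$ and $\langle q_j,w\rangle<(1-\epsilon)\Gamma$.

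**Proof of Claim 1.** No point $p_{j,X_j}$ is present, so (2) gives $\rho\ge\Gamma$. The claim follows from Definition 1. ◀

**Proof of Claim 2.** The point $p=p_{j,X_j}$ is present, and it is the only point with $\langle p,u\rangle<\Gamma$. Put $u'=u+\Delta p/\|p\|$. Then $\langle p,u'\rangle\ge\Gamma-3\Delta/4$, and every other point has inner product at least $\Gamma-\Delta/2$ with $u'$. Also
$$\|u'\|^2\le1+8\Delta(\Gamma-\Delta)+\Delta^2\le(1+4\Delta\Gamma)^2 .$$
Hence $\rho\ge(\Gamma-3\Delta/4)(1-4\Delta\Gamma)\ge\Gamma-4\Delta/5\ge\gamma$. It follows that
$$\begin{aligned}\langle q_j,w\rangle&=(2\Gamma-\Delta)\langle u,w\rangle-\langle p,w\rangle\\
&\le2\Gamma-\Delta-(1-\epsilon)(\Gamma-4\Delta/5)\\
&\le(1+\epsilon)\Gamma-\Delta/5<(1-\epsilon)\Gamma .\end{aligned}$$ ◀

The coordinator knows all the $q_j$. It can therefore decide $k$-UDISJ$_N$ from $w$ without further communication, and Lemma 5 applies. ◀

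Taking $r=h=1$ already gives $\Omega(k\min\{d,(\epsilon\gamma)^{-2}\})$ with at most $d$ points per node. So the extension of the $\Omega(kd)$ bound to $\epsilon\le1/(\gamma\sqrt d)$ needs no more points than the construction in [13].

The second term of Theorem 3 reflects the cost of assembling the output from many nodes.

▶ **Lemma 7.** *There are constants $c_0,d_0>0$ such that, for $d\ge d_0$ and*
$$m=\min\{k,\lfloor c_0d\rfloor,\lfloor1/(128\epsilon\gamma^2)\rfloor\},$$
*we have $\mathrm{CC}=\Omega(md)$.*

**Proof.** Let $z_1,\dots,z_m$ be independent and uniform in $\{\pm(d-1)^{-1/2}\}^{d-1}$. Node $i\le m$ holds the point $(\gamma,z_i/2)$, and the other nodes hold nothing. The first coordinate ensures $\rho\ge\gamma$. Take a protocol of cost $C$ and fix its coins so that it succeeds with probability at least $2/3$ on this distribution.

For suitable $c_0,d_0$, the matrix with columns $z_i$ has least singular value at least $1/2$ with probability at least $5/6$ [20, Theorem 4.6.1]. In that event, every convex combination of the $z_i$ has squared norm at least $1/(4m)$. Thus $\rho^2\ge\gamma^2+1/(16m)$.

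Let $z=\sum_iz_i$. Let $y$ be a unit vector parallel to the last $d-1$ coordinates of the output $w$, chosen arbitrarily if they vanish. Averaging over the points and applying Cauchy–Schwarz gives $\phi(w)\le(\gamma^2+\langle y,z\rangle^2/(4m^2))^{1/2}$. If the protocol succeeds and the singular value bound holds, then
$$\frac{\langle y,z\rangle^2}{4m^2}\ge(1-2\epsilon)\Big(\gamma^2+\frac1{16m}\Big)-\gamma^2\ge\frac1{32m}.$$
This happens with probability at least $1/2$, so
$$\mathbb E\langle y,z\rangle^2\ge m/16.\tag3$$

The inputs that produce a given transcript $\pi$ form a product set $R_1\times\dots\times R_m$. Given $\pi$, the $z_i$ are therefore independent and uniform on the $R_i$, and $y$ is fixed. Put $H_i=\ln(2^{d-1}/|R_i|)$. Then $\mathbb E\sum_iH_i$ is the entropy of the transcript, which is at most $C$.

For a fixed unit vector $v$, the variable $\sqrt{d-1}\langle v,z_i\rangle$ is $1$-subgaussian, so $\mathbb E\exp((d-1)\langle v,z_i\rangle^2/4)\le\sqrt2$. Restricting $z_i$ to $R_i$ increases this expectation by a factor of at most $e^{H_i}$. By Jensen's inequality,
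$$\mathbb E[\langle v,z_i\rangle^2\mid\pi]\le\frac{4(H_i+1)}{d-1}\quad\text{for every unit }v.$$
The same quantity bounds $\|\mu_i\|^2$, where $\mu_i=\mathbb E[z_i\mid\pi]$. For $i\neq j$, conditional independence gives $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle z_i,z_j\rangle=0$. Hence
$$\mathbb E\langle y,z\rangle^2\le\mathbb E\Big\|\sum_i\mu_i\Big\|^2+\sum_i\mathbb E\,\mathrm{Var}(\langle y,z_i\rangle\mid\pi)\le\frac{8(C+m)}{d-1}.$$
With (3), this yields $C\ge m((d-1)/128-1)$. ◀

**Proof of Theorem 3.** Let $d'=\lfloor(d-1)/2\rfloor$, $\Lambda=\lfloor\frac12\log_2n\rfloor$ and $F=M\min\{1,\Lambda/d'\}$. Choose
$$h=\max\{1,\lfloor\log_{32}F\rfloor\},\quad r=\min\{d',\lfloor\Lambda/h\rfloor\},\quad s=\min\{\lfloor d'/r\rfloor,\lfloor M/16^h\rfloor\}.$$
We have $16^h\le M$ and $h\le\log_2M\le\Lambda$, so $r,s\ge1$. The conditions of Lemma 6 hold because $sr\le d'$, $ks\le kM\le\sqrt n$ and $2^{rh}\le\sqrt n$. Since $r\ge\min\{d',\Lambda\}/(2h)$ and $2h\le2^h$,
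$$sr\ge\tfrac12\min\{d',rM/16^h\}\ge\tfrac{d'}2\min\{1,F/32^h\}.$$
If $F\ge32$, then $srh\ge d'h/2$. Otherwise $h=1$ and $srh\ge d'F/64$. In both cases $srh=\Omega(d\log(1+F))$. As $F=\Theta(\min\{d,L\}/(d\epsilon^2\gamma^2))$, Lemma 6 gives the first term.

If $d\ge\max\{d_0,1/(\epsilon\gamma^2)\}$, Lemma 7 gives the second term. Otherwise the first term is $\Omega(kd)$ and dominates the second. ◀

## 4 A Matching Distributed Algorithm

▶ **Theorem 8.**
$$\mathrm{CC}=O\!\left(kd\log(1+Z)+\frac{kL+d}{\epsilon\gamma^2}\right).$$
*If $k\le1/(\epsilon\gamma^2)$, then also*
$$\mathrm{CC}=O\!\left(\Big(kd\log(2+Z)+\frac{kL}{\epsilon\gamma^2}\Big)\log\frac1{\epsilon\gamma}\right).$$

▶ **Corollary 9.** *Let $d\ge L/(\epsilon\gamma^2)$. If $k\ge1/(\epsilon\gamma^2)$, then*
$$\mathrm{CC}=\Theta\big(kd\log(1+Z)+d/(\epsilon\gamma^2)\big).$$
*If $k\le1/(\epsilon\gamma^2)$, then $\mathrm{CC}$ is $\Omega(kd\log(2+Z))$ and $O(kd\log(2+Z)\log\frac1{\epsilon\gamma})$.*

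**Proof.** We have $L\le d$ and $L/(\epsilon\gamma^2)\le d\min\{1,Z\}=O(d\log(1+Z))$. Now combine Theorems 3 and 8. ◀

▶ **Theorem 10.** *Suppose input points may be transferred exactly, as in [13]. Then a $(1-\epsilon)$-approximation of the polytope distance can be found with probability at least $2/3$ by transferring $O(1/(\epsilon\gamma^2))$ points and $O(kd\log(1+Z)+kL/(\epsilon\gamma^2))$ further bits.*

We first analyze an abstract algorithm and then give two ways to run it.

### 4.1 Gilbert Algorithm with Compressed Iterates

The nodes never see the current solution $x_t$. They receive an unbiased estimate $\tilde x_t$, and they select a point using the weighted sum of all estimates so far, in which the errors average out. Each estimate is encoded relative to a common reference point $y_t$ that is refreshed only rarely.

The parameters are
$$\eta=\frac{\epsilon}{2500},\quad T=\Big\lceil\frac1{\eta\gamma^2}\Big\rceil,\quad\tau=T^{-1/2},\quad D=\min\Big\{\frac1\eta,\max\Big\{1,\frac d{LT}\Big\}\Big\},$$
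$$t_0=\eta DT,\qquad b=\lceil c_2DL\rceil,\qquad A_t=t(t+1)/2,$$
where $c_2$ is a sufficiently large constant. Note that $t_0\ge1$ and $\log T=O(\log\frac1{\epsilon\gamma})=O(L)$.

**Algorithm 1** Compressed Gilbert Algorithm

1. Take any $a_0\in P$ and an estimate $\tilde a_0$ of it. Set $x_1=\tilde a_0$ and $y_0=S_0=0$.
2. For $t=1,\dots,T$:
   1. If $t>t_0$ and $t$ is a power of two, *refresh* the reference point to a new value $y_t$ known to all nodes. Otherwise set $y_t=y_{t-1}$.
   2. All nodes obtain the same estimate $\tilde x_t$ of $x_t$ and set $S_t=S_{t-1}+t\tilde x_t$.
   3. Draw $a_t=p\in P$ with probability proportional to $\exp(-L\langle p,S_t\rangle/t)$.
   4. Form an estimate $\tilde a_t$ of $a_t$ and set $x_{t+1}=x_t+\frac2{t+1}(\tilde a_t-x_t)$.
3. Return $\bar x=A_T^{-1}\sum_{t=1}^Ttx_t$.

We require three properties. In each, expectations are conditional on everything that happened before the estimate is formed.

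- **(P1)** $\mathbb E\tilde a_t=a_t$ and $\|\tilde a_t\|\le2$.
- **(P2)** At a refresh, $\|y_t-x_t\|\le(\|x_t-y_{t-1}\|+\tau)/8$.
- **(P3)** The error $\xi_t=\tilde x_t-x_t$ has mean zero. For $\|p\|\le1$ and $|\lambda|\le L$,
$$\mathbb Ee^{\lambda\langle p,\xi_t\rangle}\le e^{\lambda^2\sigma_t^2},\qquad\sigma_t^2=c_1\big(\|x_t-y_t\|^2+\tau^2\big)/b,$$
where the constant $c_1$ does not depend on $c_2$.

By induction, (P1) and (P2) imply $\|x_t\|\le2$ and $\|y_t\|\le3$.

▶ **Lemma 11.** *Under (P1)–(P3), with $c_2\ge1600c_1$,*
$$\mathbb E\|\bar x\|^2\le(1+144\eta)\rho^2,\qquad\mathbb E\phi(\bar x)\ge(1-40\eta)\rho^2 .$$

**Proof.** Put $\kappa=\eta\rho^2T\ge1$. By (P1), $\mathbb Ex_t\in conv(P)$. So (1) gives
$$0\le\mathbb E\|x_t-x^*\|^2\le\mathbb E\|x_t\|^2-\rho^2.\tag4$$
We prove by induction that
$$\mathbb E\|x_t\|^2\le\rho^2+72\kappa/t\qquad(1\le t\le T+1).\tag5$$
This holds for $t=1$ because $\|x_1\|\le2$. Assume it holds up to some $t\le T$.

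- **Claim 3:** $sL\,\mathbb E\sigma_s^2\le\kappa$ for all $s\le t$.
- **Claim 4:** $\frac{A_t}2\mathbb E\|x_{t+1}\|^2\le\mathbb E\phi(S_t)-\frac12\sum_{s\le t}s\,\mathbb E\|x_s\|^2+18\kappa t$.

**Proof of Claim 3.** Let $e_s$ and $f_s$ be the root mean squares of $\|x_s-x^*\|$ and $\|y_s-x^*\|$. By (4) and (5), $e_s\le9\sqrt{\kappa/s}$. We show $f_s\le30\sqrt{D\kappa/s}$ by induction on $s$.

Before the first refresh, $s\le2t_0$ and $y_s=0$. Hence $f_s^2=\rho^2=D\kappa/t_0\le2D\kappa/s$.

At a refresh time $s$, which is at least $2$, (P2) and Minkowski's inequality give
$$f_s\le e_s+\frac{e_s+f_{s-1}+\tau}8\le\Big(9+\frac{9+30\sqrt2+1}8\Big)\sqrt{\frac{D\kappa}s}\le16\sqrt{\frac{D\kappa}s}.$$
The time at most doubles before the next refresh, and $16\sqrt2<30$, so the bound persists until then.

Thus $\mathbb E\|x_s-y_s\|^2+\tau^2\le1600D\kappa/s$. The claim follows from $b\ge1600c_1DL$. ◀

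**Proof of Claim 4.** For $s\ge1$ define the soft minimum
$$\Phi_s(S)=-\frac sL\ln\Big(\frac1{|P|}\sum_{p\in P}e^{-L\langle p,S\rangle/s}\Big),$$
and let $\Phi_0(0)=0=\Phi_1(0)$. The function $\Phi_s$ is concave, and $\Phi_s\le\phi+s$ because $\ln|P|\le L$. The power mean inequality gives $\Phi_s\ge\Phi_{s-1}$ for $s\ge2$.

The conditional mean of $a_s$ is $\nabla\Phi_s(S_s)$. Since $S_s-sx_s=S_{s-1}+s\xi_s$, concavity gives
$$s\langle\nabla\Phi_s(S_s),x_s\rangle\le\Phi_s(S_s)-\Phi_s(S_{s-1}+s\xi_s).$$
By Jensen's inequality and (P3) with $\lambda=-L$,
$$\mathbb E\Phi_s(S_{s-1}+s\xi_s)\ge\mathbb E\Phi_s(S_{s-1})-sL\,\mathbb E\sigma_s^2\ge\mathbb E\Phi_{s-1}(S_{s-1})-\kappa .$$
Summing over $s$ and using (P1), we obtain
$$\sum_{s\le t}s\,\mathbb E\langle\tilde a_s,x_s\rangle\le\mathbb E\phi(S_t)+t+\kappa t.\tag6$$
Expanding the update rule gives the identity
$$\frac{A_s}2\|x_{s+1}\|^2-\frac{A_{s-1}}2\|x_s\|^2=s\langle\tilde a_s,x_s\rangle-\frac s2\|x_s\|^2+\frac s{s+1}\|\tilde a_s-x_s\|^2 .$$
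Its last term is at most $16$. Summing over $s$ and applying (6) proves the claim. ◀

By (1) and (P3), $\mathbb E\phi(S_t)\le\sum_{s\le t}s\,\mathbb E\langle x^*,x_s\rangle$. Also $\langle x^*,x\rangle-\|x\|^2/2\le\rho^2/2$ for every $x$. Claim 4 therefore gives
$$\mathbb E\|x_{t+1}\|^2\le\rho^2+36\kappa t/A_t=\rho^2+72\kappa/(t+1).$$
This completes the induction, and both claims hold for $t=T$.

Convexity and (5) give $\mathbb E\|\bar x\|^2\le\rho^2+72\kappa T/A_T\le(1+144\eta)\rho^2$.

For the second assertion, put $\Xi=\sum_tt\xi_t$ and $V=\sum_t(Lt/T)^2\sigma_t^2$. Applying (P3) successively with $\lambda=Lt/T$ shows that $\mathbb E\exp(\frac LT\langle p,\Xi\rangle-V)\le1$ for each $p\in P$. Summing over $P$ and using Jensen's inequality and Claim 3,
$$\mathbb E\max_{p\in P}\langle p,\Xi\rangle\le\frac TL(L+\mathbb EV)\le2\kappa T.$$
Since $S_T=A_T\bar x+\Xi$, we get $A_T\mathbb E\phi(\bar x)\ge\mathbb E\phi(S_T)-2\kappa T$. By (4), $\mathbb E\|x_t\|^2\ge\rho^2$ for every $t$, so Claim 4 gives $\mathbb E\phi(S_T)\ge A_T\rho^2-18\kappa T$. Hence
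$$\mathbb E\phi(\bar x)\ge\rho^2-20\kappa T/A_T\ge(1-40\eta)\rho^2.$$ ◀

▶ **Lemma 12.** *With probability at least $9/10$, every $x$ with $\|x-\bar x\|\le1/T$ is nonzero and $x/\|x\|$ is a $(1-\epsilon)$-approximate hyperplane.*

**Proof.** Let $G(x)=\rho^2+\|x\|^2-2\phi(x)$, which is nonnegative by (1). Lemma 11 gives $\mathbb EG(\bar x)\le224\eta\rho^2<\epsilon\rho^2/10$. So $G(\bar x)\le\epsilon\rho^2$ with probability at least $9/10$.

Moving from $\bar x$ to $x$ increases $G$ by at most $7/T\le\epsilon\rho^2/2$. Therefore
$$2\phi(x)\ge(1-\epsilon)^2\rho^2+\|x\|^2 .$$
The right side is positive and at least $2(1-\epsilon)\rho\|x\|$. ◀

### 4.2 Running the Algorithm in the Distributed Setting

We bound the expected communication. Stopping at ten times this bound turns it into a worst-case bound and adds at most $1/10$ to the error. We use the standard moment generating function bounds for centered subgaussian and subexponential variables [20, Chapter 2].

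**Rounding.** Suppose $\|v\|\le R$, where $R$ is known to both sides, and let $0<\zeta\le1$. Round each coordinate of $v$ randomly, without bias, to an adjacent multiple of $\zeta R/\sqrt d$. The error has norm at most $\zeta R$. The resulting integer vector has $\ell_1$-norm at most $d+d/\zeta$, so it can be sent in $O(d\log(2/\zeta))$ bits.

**Drawing $a_t$.** Empty nodes identify themselves once and are ignored. Node $i$ computes the total weight $W_i$ of its points and sends $\lceil\log_2W_i\rceil$. Put $U_i=2^{\lceil\log_2W_i\rceil}$. The coordinator picks $i$ with probability proportional to $U_i$, and node $i$ accepts with probability $W_i/U_i\ge1/2$. This is repeated until some node accepts. That node then draws one of its points according to their weights, which gives exactly the required distribution.

We have $|\ln W_i|\le L+L\sum_{p\in P}|\langle p,S_t\rangle|$, and (P3) implies $\mathbb E|\langle p,S_t\rangle|=O(T^2)$. By concavity of the logarithm, each message has expected length $O(L)$. A draw therefore costs $O(kL)$ expected bits.

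**Number of refreshes.** There are $J\le\lceil\log_2(1/(\eta D))\rceil$ refreshes. We claim that
$$Tb+dJ=O\big(d\log(1+Z)+LT\big).\tag7$$
Put $Z'=LT/(\eta d)=\Theta(Z)$. If $Z'\le1$, then $D=1/\eta$, so $J=0$ and $Tb=O(dZ')$. If $Z'>1$, then $Tb=O(LT+d)$ and $1/(\eta D)\le Z'$. Both cases give (7).

**Proof of Theorem 8, first bound.** The coordinator stores $x_t$. The node holding $a_t$ sends it rounded with $R=\zeta=1$. This gives (P1), at a cost of $O(d)$ bits per step.

To transmit a vector $v$ with $\|v\|\le5$, the coordinator first broadcasts the least positive multiple $R$ of $\tau$ that is at least $\|v\|$. This takes $O(\log T)$ bits per node, and $R\le\|v\|+\tau$.

At a refresh, it takes $v=x_t-y_{t-1}$ and broadcasts $v$ rounded with $\zeta=1/8$. Adding the result to $y_{t-1}$ gives $y_t$ satisfying (P2).

For the estimate $\tilde x_t$, it takes $v=x_t-y_t$ and fresh public standard Gaussian vectors $g_1,\dots,g_b$. It broadcasts independent signs $\chi_j\in\{\pm1\}$ with
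$$\mathbb E[\chi_j\mid g_j]=\frac{\|v\|}R\,\mathrm{sign}\langle g_j,v\rangle ,$$
and the nodes set
$$\tilde x_t=y_t+\frac{R\sqrt{\pi/2}}b\sum_{j=1}^b\chi_jg_j .$$
Since $\mathbb E[\chi_jg_j]=\sqrt{2/\pi}\,v/R$, this estimate is unbiased. For $\|p\|\le1$, the variables $\chi_j\langle p,g_j\rangle$ are independent, and each has the absolute value of a centered Gaussian of variance at most one. They are therefore subgaussian with an absolute constant. Together with $R^2\le2(\|v\|^2+\tau^2)$, this proves (P3).

The total expected cost is $O(k(Tb+dJ)+dT)$. The bound follows from (7) and Lemma 12. ◀

**Proof of Theorem 10.** Use the same protocol, but transfer each $a_t$ exactly. Then $\bar x\in conv(P)$, so $\|\bar x\|^2-\phi(\bar x)\ge0$. By Lemma 11, its expectation is at most $184\eta\rho^2$. With probability at least $9/10$ it is therefore at most $\epsilon\rho^2\le\epsilon\|\bar x\|^2$, as Definition 2 requires. ◀

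### 4.3 Extension to Few Nodes

When $k\le T$, we can avoid sending a point in every step by leaving the iterates distributed.

**Proof of Theorem 8, second bound.** Take $\tilde a_t=a_t$, which satisfies (P1), and do not send it. Node $i$ stores the contribution $x_t^i$ of its own points to $x_t$. Then $x_t=\sum_ix_t^i$ and $\|x_t^i\|\le1$, and each contribution is updated locally. Since $k\le T$, we have $\log(kT)=O(\log T)$.

At a refresh, each node sends $x_t^i$ to accuracy $\tau/(32k)$. The coordinator obtains $x'$ with $\|x'-x_t\|\le\tau/32$. It broadcasts $x'-y_{t-1}$ as in Section 4.2, with $\zeta=1/16$. Then
$$\|y_t-x_t\|\le\frac{\|x_t-y_{t-1}\|+\tau/32+\tau}{16}+\frac\tau{32},$$
which implies (P2). A refresh costs $O(kd\log T)$ bits.

To form $\tilde x_t$, take fresh public Gaussian vectors $g_1,\dots,g_b$. Node $i$ sends each $\langle g_j,x_t^i\rangle$, rounded independently and without bias to an adjacent multiple of $\tau/k$. The coordinator broadcasts the $b$ sums. This costs $O(kb\log T)$ expected bits.

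Put $v=x_t-y_t$. After subtracting $\langle g_j,y_t\rangle$, every node knows $\langle g_j,v\rangle+\theta_j$, where $|\theta_j|\le\tau$ and $\mathbb E[\theta_j\mid g_j]=0$. The nodes set
$$\tilde x_t=y_t+\frac1b\sum_{j=1}^b\big(\langle g_j,v\rangle+\theta_j\big)g_j ,$$
which is unbiased. For $\|p\|\le1$, the variables $(\langle g_j,v\rangle+\theta_j)\langle g_j,p\rangle$ are independent products of two subgaussian variables. They are subexponential with norm $O(\|v\|+\tau)$. Since $\|v\|+\tau\le6$ and $|\lambda|/b\le1/c_2$, the subexponential bound applies when $c_2$ is large enough, and it gives (P3).

Finally, each node sends its contribution to $\bar x$ to accuracy $1/(kT)$. Lemma 12 applies to the sum of these messages. The total expected cost is $O(k(Tb+dJ+d)\log T)$, and (7) completes the proof. ◀

## References

1. J. Abernethy and J.-K. Wang. On Frank-Wolfe and equilibrium computation. *NIPS*, 2017.
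2. D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NIPS*, 2017.
3. N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
4. A. Andoni, P. Indyk, and M. Pătraşcu. On the optimality of the dimensionality reduction method. *FOCS*, 2006.
5. A. Bellet, Y. Liang, A. B. Garakani, M.-F. Balcan, and F. Sha. A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. *SDM*, 2015.
6. M. Braverman, G. Kol, S. Moran, and R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.
7. K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.
8. E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, 1966.
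9. B. Gärtner and M. Jaggi. Coresets for polytope distance. *SoCG*, 2009.
10. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
11. Y. Jin, L. Huang, and J. Li. SVM via saddle point optimization: New bounds and distributed algorithms. *SWAT*, 2018.
12. B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 1992.
13. Y. Liu, H. Ding, Z. Huang, and J. Xu. Distributed and robust support vector machine. *ISAAC*, 2016.
14. K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
15. J. M. Phillips, E. Verbin, and Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SODA*, 2012.
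16. Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 2013.
17. A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.
18. C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 1995.
19. S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. *SODA*, 2020.
20. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
21. D. P. Woodruff and Q. Zhang. When distributed computation is communication expensive. *DISC*, 2013.
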